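\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\law}{\mathrm{law}}

\begin{document}

\title{The fixed-distance graph in the non-trivial range:\\
exact asymptotics and extremal shells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two $n$-bit strings at Hamming distance $d\sim\eps n$ are to be delivered to two receivers by one
common and two private messages. The possible message lengths are governed by $R(M,N)$, the largest
number of pairs at distance $d$ in a product of two sets of sizes $M$ and $N$. Razenshteyn bounded
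the exponent of $R$ from both sides, and later work determined it. We fix $0<\eps<1/2$ and consider
exponential sizes inside the range where the exponent is not given by a trivial bound. For
$M=N=2^{\tau n}$ this range is $H\bigl((1-\sqrt{1-2\eps})/2\bigr)<\tau<1$.

In this range:
\begin{itemize}
\item We determine $R(M,N)$ up to a factor $1+o(1)$ for all sizes. The leading coefficient is a
non-constant log-periodic function of the sizes, given by a variational formula.
\item For large $n$, and for a family of sizes that comes within a constant factor of any given
pair, we find $R(M,N)$ exactly, together with all extremal rectangles. They are products of
concentric shells of fixed parity. A shell is hollow precisely when $d$ exceeds the outer radius of
the other shell by at least two.
\end{itemize}
\end{abstract}

\section{Introduction}

A sender holds strings $x,y\in\zo^n$ that differ in exactly $d\sim\eps n$ positions. One receiver
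wants $x$ and another wants $y$. Both hear a common message with $\Gamma$ possible values, and they
get private messages with $M$ and $N$ possible values respectively. This is a combinatorial form of
the Gray--Wyner network~\cite{GW}. Razenshteyn~\cite{R} used it to quantify the gap between common
and mutual information found by G\'acs and K\"orner~\cite{GK}.

A protocol amounts to a cover of the bipartite graph $G=\{(x,y):|x\oplus y|=d\}$ by $\Gamma$
rectangles of size at most $M\times N$. Here $|x|$ is the Hamming weight. The feasible triples
$(\log M,\log N,\log\Gamma)$ form the \emph{profile} of $G$, which is controlled by the following
quantity.

\begin{definition}
For $A,B\subseteq\zo^n$ let $e(A,B)=|G\cap(A\times B)|$. Let $R(M,N)$ be the maximum of $e(A,B)$
over $|A|\le M$, $|B|\le N$.
\end{definition}

The main combinatorial theorem of~\cite{R} concerns
$\Lambda=\lim\frac1n\log_2\bigl(R(2^{\tau n},2^{\tau n})/|G|\bigr)$. It bounds $\Lambda$ from below
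using Hamming spheres, and proves $\Lambda\le-(1-\tau)/(1-\eps)$ using hypercontractivity. This gap
has since been closed. Kirshner and Samorodnitsky~\cite[Theorem~1.6]{KS} showed that for $A=B$ a
sphere of radius $r$ is optimal up to a factor $O(d)$ when $d\le 2r(n-r)/n$ is even. Yu, Anantharam
and Chen~\cite{YAC} solved the corresponding problem for graphs of joint types up to a polynomial
factor, in terms of the Gray--Wyner region. Yu~\cite{Y1,Y2} evaluated that region for the doubly
symmetric binary source and proved the related conjecture of~\cite{OPS}.

For $M\approx2^{H(\alpha)n}$ and $N\approx2^{H(\beta)n}$, where $H$ is entropy in bits, the
resulting exponent is that of the trivial bound $\min\{MN,M\binom nd,N\binom nd\}$ except in the
following range. Write $a*b=a+b-2ab$.

\begin{definition}
A triple $(\alpha,\beta,\eps)\in(0,1/2)^3$ is \emph{admissible} if $\eps<\alpha*\beta$,
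$\alpha<\beta*\eps$ and $\beta<\alpha*\eps$.
\end{definition}

The results just quoted leave a factor polynomial in $n$ undetermined, and they do not identify
the extremal rectangles. We address both questions for every admissible triple.

Section~\ref{sec:limit} introduces a variational problem that does not involve $n$.
Section~\ref{sec:tools} develops the tool for upper bounds, a chain rule applied after each bit has
been replaced by the error of its best prediction. Section~\ref{sec:main} contains the two main
results. Theorem~\ref{thm:asym} gives $R(M,N)$ up to a factor $1+o(1)$ for all sizes with admissible
exponents. Theorem~\ref{thm:exact} solves the problem exactly for large $n$ when $M$ and $N$ are the
volumes of certain shells. Section~\ref{sec:profile} returns to the communication problem.

We obtain no closed form for the leading coefficient at general sizes, although we give explicit
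bounds on it and find all its maxima. Non-admissible triples are not treated.

\section{Parity balls and a limit problem}\label{sec:limit}

Throughout, $(\alpha,\beta,\eps)$ is a fixed admissible triple, $n\to\infty$, and $r,s,d$ are
integers with
\begin{equation}\label{eq:setting}
r/n\to\alpha,\qquad s/n\to\beta,\qquad d/n\to\eps,\qquad r+s+d\ \text{even}.
\end{equation}
Positive constants $c,C$ do not depend on $n$ and may change from line to line. Entropy $h$ and
divergence $D(\cdot\|\cdot)$ are in nats. We use the standard estimates of the method of
types~\cite[Chapter~2]{CK}.

Let $Q$ be the law of two bits that have means $\alpha,\beta$ and differ with probability $\eps$:
\[
Q_{11}=\tfrac{\alpha+\beta-\eps}2,\quad Q_{10}=\tfrac{\alpha-\beta+\eps}2,\quad
Q_{01}=\tfrac{\beta-\alpha+\eps}2,\quad Q_{00}=1-\tfrac{\alpha+\beta+\eps}2 .
\]
Its marginals are $Q_X,Q_Y$. We have $Q_{xy}=Q_{00}u^{-x}v^{-y}w^{x\oplus y}$, where
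\[
u^2=\frac{Q_{00}Q_{01}}{Q_{10}Q_{11}},\qquad v^2=\frac{Q_{00}Q_{10}}{Q_{01}Q_{11}},\qquad
w^2=\frac{Q_{01}Q_{10}}{Q_{00}Q_{11}} .
\]
The three admissibility conditions say that $w<1$, $u>1$ and $v>1$. Put
\[
U=\frac{1-\alpha}{\alpha},\qquad V=\frac{1-\beta}{\beta},\qquad
\lambda=\frac{\ln u}{\ln U},\qquad \mu=\frac{\ln v}{\ln V}.
\]
Since $U=u(v+w)/(1+vw)$, we have $u<U<uv$, and likewise $v<V<uv$. Hence $0<\lambda,\mu<1$ and
$\lambda+\mu>1$. For nonnegative numbers, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_j a_j^\lambda b_j^\mu\le(\max_j a_j)^{\lambda+\mu-1}
\Bigl(\sum_j a_j\Bigr)^{1-\mu}\Bigl(\sum_j b_j\Bigr)^{\mu}.
\end{equation}
A hat, as in $\hat Q$ or $\hat\lambda$, marks the same object built from $(r/n,s/n,d/n)$. This
triple is admissible for large $n$.

Let $S_k$ be the set of strings of weight $k$. The \emph{parity ball} is
$\Bc_r=S_r\cup S_{r-2}\cup\cdots$. Our units are
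\[
M_0=|\Bc_r|,\qquad N_0=|\Bc_s|,\qquad E_0=e(\Bc_r,\Bc_s).
\]
For $i\in\Z$ write $U_i=U^{2i}-U^{2i-2}$, and define $V_i,u_i,v_i$ in the same way. For fixed $i,j$,
\begin{equation}\label{eq:layers}
\frac{|S_{r+2i}|}{M_0}\to U_i,\quad \frac{|S_{s+2j}|}{N_0}\to V_j,\quad
\frac{e(S_{r+2i},S_{s+2j})}{E_0}\to u_iv_j,\quad \frac{e(S_{r+2i},\Bc_s)}{E_0}\to u_i .
\end{equation}
Indeed, $e(S_k,S_l)$ is a multinomial coefficient, and
$e(S_{r+2i},S_{s+2j})/e(S_r,S_s)\to u^{2i}v^{2j}$. This ratio never exceeds
$\hat u^{2i}\hat v^{2j}$, because $\hat Q$ is the most likely type under $\hat Q^n$. So dominated
convergence applies to the sums over $i,j\le0$. The sizes are handled in the same way.

Let $\varphi_X$ be the function on $[0,\infty)$ with $\varphi_X(0)=0$ that interpolates linearly
between the values $\varphi_X(u^{2i})=U^{2i}$, $i\in\Z$. Define $\varphi_Y$ from $v,V$ likewise. The
function $\varphi_X$ is convex and $\varphi_X(u^2t)=U^2\varphi_X(t)$. Also
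$\varphi_X(t)\ge t^{1/\lambda}$, with equality for $t>0$ only on $u^{2\Z}$. As $U_i/u_i$ increases
with $i$,
\begin{equation}\label{eq:knap}
\varphi_X(t)=\min\Bigl\{\sum_i U_it_i:\ 0\le t_i\le1,\ \sum_i u_it_i=t\Bigr\}.
\end{equation}

\begin{definition}
For $a,b\ge0$ let
\[
\Psi(a,b)=\sup\bigl\{\E f(X)g(Y):\ \E\varphi_X(f(X))\le a,\ \E\varphi_Y(g(Y))\le b\bigr\}.
\]
The supremum is over all $m\ge1$ and $f,g\colon\zo^m\to[0,\infty)$, with $(X,Y)\sim Q^m$.
\end{definition}

\begin{proposition}\label{prop:psi}
\begin{enumerate}
\item $\varphi_X^{-1}(a)\varphi_Y^{-1}(b)\le\Psi(a,b)\le a^\lambda b^\mu$.
\item $\Psi$ is nondecreasing and continuous, $\Psi(U^2a,b)=u^2\Psi(a,b)$, and
$\Psi(a,V^2b)=v^2\Psi(a,b)$.
\item $\Psi(a+a',b+b')\ge\Psi(a,b)+\Psi(a',b')$.
\item Let $a,b>0$. The upper bound in item~1 is an equality if and only if $(a,b)=(U^i,V^j)$ with
integers $i\equiv j\pmod 2$. The lower bound is strict if $a\notin U^{2\Z}$ and $b\notin V^{2\Z}$.
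\end{enumerate}
\end{proposition}

The proof is in the Appendix. It follows that $\psi(a,b)=\Psi(a,b)/(a^\lambda b^\mu)$ is a positive,
continuous, non-constant, doubly periodic function of $(\ln a,\ln b)$ with maximum $1$. For example,
if $\eps=0.11$ and $\alpha=\beta=0.3$, then item~1 gives $0.84\le\psi\le1$.

\section{Upper-bounding $e(A,B)$}\label{sec:tools}

For a law $P$ on $\zo^2$ put
\[
F(P)=D(P\|Q)-\lambda D(P_X\|Q_X)-\mu D(P_Y\|Q_Y).
\]
By the choice of $\lambda$ and $\mu$, there is a constant $\kappa$ such that
\begin{gather}
Q_{xy}=e^{-\kappa}\,Q_X(x)^\lambda\, Q_Y(y)^\mu\, w^{x\oplus y},\label{eq:point}\\
F(P)=\kappa-h(P)+\lambda h(P_X)+\mu h(P_Y)+P(x\ne y)\ln(1/w).\label{eq:F}
\end{gather}

\begin{lemma}\label{lem:one}
We have $F\ge0$. Moreover, there are $\delta,c>0$ with the following property. Let
$(Q',\lambda',\mu',w')$ be within $\delta$ of $(Q,\lambda,\mu,w)$ in the maximum norm, and put
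$F'(P)=D(P\|Q')-\lambda'D(P_X\|Q'_X)-\mu'D(P_Y\|Q'_Y)$. Then for every $P$, every $t\in\zo$, and all
laws $p,q$ on $\zo$ with $p(1),q(1)\le1/2$,
\begin{multline*}
F'(P)+\lambda'D(P_X\|p)+\mu'D(P_Y\|q)+t\,(1-2P(x\ne y))\ln(1/w')\\
\ge c\,\bigl(D(P\|Q')+D(P_X\|p)+D(P_Y\|q)+t\bigr).
\end{multline*}
\end{lemma}

The inequality $F\ge0$ is in essence Yu's~\cite{Y1,Y2}. The whole lemma is proved in the Appendix.
We take $\delta$ smaller than $\frac12\min Q_{xy}$, $\frac12-\alpha$ and $\frac12-\beta$.

Such inequalities tensorize by the chain rule, as in~\cite{AG,YAC}. To secure the condition
$p(1),q(1)\le1/2$ we first change coordinates. Given a law $p$ on $\zo^m$, let $\xi_i(x)$ be the more
likely value of the $i$th bit given $x_1,\dots,x_{i-1}$. Take $0$ in case of a tie or a null prefix.
Put $\tilde x=x\oplus\xi(x)$. This is a bijection of the cube, and the first $i$ bits of $x$ and of
$\tilde x$ determine each other. A second law $q$ gives $\zeta(y)$ and $\tilde y=y\oplus\zeta(y)$.

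Let $K$ be a law on pairs of $m$-bit strings, and let $K^i$ be its conditional law of the $i$th pair
of bits given the earlier pairs. Call $K$ a \emph{reference law} if every $K^i$ is within $\delta$
of $Q$. Put $K_X=\prod_iK^i_X(x_i)$ and $K_Y=\prod_iK^i_Y(y_i)$. Each of these products may depend
on both strings.

\begin{lemma}\label{lem:chain}
Let $K$ be a reference law, and let $(X,Y)$ be any random pair with $p(X),q(Y)>0$. Put
\[
I=D(\law(\tilde X,\tilde Y)\|K),\qquad I_X=\E\ln\frac{K_X(\tilde X,\tilde Y)}{p(X)},\qquad
I_Y=\E\ln\frac{K_Y(\tilde X,\tilde Y)}{q(Y)} .
\]
For $\lambda',\mu',w'$ as in Lemma~\ref{lem:one}, and with $c$ independent of $m$,
\begin{multline}\label{eq:chain}
I+\lambda'I_X+\mu'I_Y+\E\bigl(|X\oplus Y|-|\tilde X\oplus\tilde Y|\bigr)\ln(1/w')\\
\ge c\,\bigl(I+|I_X|+|I_Y|+\E|\xi(X)\oplus\zeta(Y)|+D(\law X\|p)+D(\law Y\|q)\bigr).
\end{multline}
\end{lemma}

\begin{proof}
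Condition on the first $i-1$ bits of $X$ and $Y$. Let $P^i$ be the conditional law of
$(\tilde X_i,\tilde Y_i)$. Let $p^i$ be the law of $\tilde x_i$ under $p$ given this prefix of $X$,
and define $q^i$ likewise. Then $p^i(1),q^i(1)\le1/2$, and $t=\xi_i\oplus\zeta_i$ is fixed. The
conditional mean of $(X_i\oplus Y_i)-(\tilde X_i\oplus\tilde Y_i)$ is $t(1-2P^i(x\ne y))$.

Apply Lemma~\ref{lem:one} with $Q'=K^i$, take expectations, and sum over $i$. With
$J_X=\sum_i\E D(P^i_X\|p^i)$ we have
\[
I=\sum_i\E D(P^i\|K^i),\qquad I_X=J_X-\sum_i\E D(P^i_X\|K^i_X),
\]
and similarly for $Y$. So the left side of~\eqref{eq:chain} is at least
$c(I+J_X+J_Y+\E|\xi\oplus\zeta|)$. Finally, $-I\le I_X\le J_X$ by data processing, and
$D(\law X\|p)\le J_X$ by convexity. The same holds for $Y$.
\end{proof}

The first application is to product measures. For $z\in\zo^m$ put $\omega_z(x)=|x|-|x\oplus z|$.
Then $\omega_z\equiv|z|\pmod2$ and $U^{\omega_z(x)}Q_X^m(x)=Q_X^m(x\oplus z)$.

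\begin{lemma}\label{lem:prod}
Let $f,g\ge0$ satisfy $\E f^{1/\lambda}=\E g^{1/\mu}=1$ under $Q_X^m$ and $Q_Y^m$ respectively. Then
$Z=\E_{Q^m}f(x)g(y)\le1$. If $Z\to1$ along a sequence of such pairs, with arbitrary $m$, then there
are strings $z$ with
\[
\E|f^{1/\lambda}-U^{\omega_z}|\to0,\qquad \E|g^{1/\mu}-V^{\omega_z}|\to0 .
\]
\end{lemma}

\begin{proof}
Take $p=f^{1/\lambda}Q_X^m$, $q=g^{1/\mu}Q_Y^m$, $K=Q^m$, the unperturbed parameters, and
$(X,Y)\sim fgQ^m/Z$. By~\eqref{eq:point}, the left side of~\eqref{eq:chain} equals $-\ln Z$. Hence
$Z\le1$.

Let $Z\to1$. By~\eqref{eq:chain} and Pinsker's inequality, the laws of $(\tilde X,\tilde Y)$, $X$
and $Y$ are within $o(1)$ of $Q^m$, $p$ and $q$ in total variation. Also $\Pr[\xi\ne\zeta]\to0$.
Regard $\xi,\zeta$ as functions of $\tilde x,\tilde y$, and put $a_z=Q_X^m(\xi=z)$ and
$b_z=Q_Y^m(\zeta=z)$. The first assertion, applied to normalized indicators, gives
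\[
1-o(1)\le Q^m(\xi=\zeta)\le\sum_z a_z^\lambda b_z^\mu .
\]
By~\eqref{eq:holder}, $\xi=\zeta=z$ with probability $1-o(1)$ for a single $z$. Thus $p$ and $q$ are
within $o(1)$ of $Q_X^m(\cdot\oplus z)$ and $Q_Y^m(\cdot\oplus z)$.
\end{proof}

The second application is to $G$. Here a product reference law would lose a power of $n$, so we
use sampling without replacement.

\begin{lemma}\label{lem:count}
For large $n$ and all $A,B\subseteq\zo^n$,
\begin{equation}\label{eq:rough}
e(A,B)\le CW,\qquad\text{where } W=E_0\,(|A|/M_0)^{\hat\lambda}(|B|/N_0)^{\hat\mu}.
\end{equation}
Suppose also that $|A|/M_0$ and $|B|/N_0$ lie in a fixed compact subset of $(0,\infty)$. Define
$\xi,\zeta$ from the uniform laws on $A,B$. Then for every $\eta>0$ there is $L$ such that, for large
$n$, all but $\eta E_0$ edges in $A\times B$ satisfy
\begin{equation}\label{eq:typ}
|\xi(x)\oplus\zeta(y)|\le L,\qquad \bigl||\tilde x|-r\bigr|\le L,\qquad
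\bigl||\tilde y|-s\bigr|\le L .
\end{equation}
\end{lemma}

\begin{proof}
Classify the edges in $A\times B$ by $t=|\xi(x)\oplus\zeta(y)|$ and by the joint type $T$ of
$(\tilde x,\tilde y)$. The type is determined by $k=|\tilde x|$, $l=|\tilde y|$ and
$\tilde d=|\tilde x\oplus\tilde y|$, and $|\tilde d-d|\le t$. Let $\Ec$ be a nonempty class, and let
$\Tc$ be the set of all pairs of type $T$. We apply Lemma~\ref{lem:chain} to a uniform element of
$\Ec$, with $p,q$ uniform on $A,B$ and with parameters $\hat\lambda,\hat\mu,\hat w$.
By~\eqref{eq:layers}, Stirling's formula, \eqref{eq:F} and $\hat F(\hat Q)=0$,
\begin{equation}\label{eq:stirling}
\ln E_0-\hat\lambda\ln M_0-\hat\mu\ln N_0+d\ln\hat w
=n\hat\kappa+\tfrac12(\hat\lambda+\hat\mu-3)\ln n+O(1).
\end{equation}

\emph{Far types: $\|T-Q\|_\infty>\delta/2$.} Take $K=\hat Q^n$. By~\eqref{eq:point}
and~\eqref{eq:stirling}, the left side of~\eqref{eq:chain} is $\ln(W/|\Ec|)+O(\ln n)$. Also
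$I\ge-\ln K(\Tc)\ge nD(T\|\hat Q)\ge cn$. There are polynomially many classes, so the far ones
contain at most $e^{-cn}W$ edges in total.

\emph{Near types: $\|T-Q\|_\infty\le\delta/2$.} Fill an urn with $n$ pairs of bits in the
proportions $T$. Draw without replacement until the proportions differ from $Q$ by more than
$3\delta/4$, or until only $m_0=\lceil4/\delta\rceil$ items remain. Let $m$ be the number of items
left at that moment, and make the last $m$ draws with replacement. Each draw changes the
proportions by at most $\delta/4$, so this defines a reference law $K$.

For a pair in $\Tc$, the last $m$ positions have exactly the type $T'$ of the final urn. If $\Tc'$
is the corresponding type class, the pair has probability $|\Tc'|e^{-mh(T')}/|\Tc|$. The numerator
lies between $(m+1)^{-4}$ and $1$. The same computation applies to $K_X$ and $K_Y$. With
$\ell=\E\ln(m+1)$, where $m$ is evaluated at $(\tilde X,\tilde Y)$, we get
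\[
I=\ln\frac{|\Tc|}{|\Ec|}+O(\ell),\qquad I_X=\ln\frac{|A|}{\binom nk}+O(\ell),\qquad
I_Y=\ln\frac{|B|}{\binom nl}+O(\ell).
\]
Hoeffding's inequality for sampling without replacement~\cite{H} gives
$K(m=j)\le8e^{-j\delta^2/8}$ for $j>m_0$. The variational formula for divergence then gives
$c\,\E m\le I+\ln\E_Ke^{cm}\le I+C$. Therefore $\ell\le\ln(1+I)+C$.

By Stirling's formula and~\eqref{eq:F},
\[
\ln|\Tc|-\hat\lambda\ln\tbinom nk-\hat\mu\ln\tbinom nl+\tilde d\ln\hat w
=n\hat\kappa-n\hat F(T)+\tfrac12(\hat\lambda+\hat\mu-3)\ln n+O(1).
\]
Subtracting~\eqref{eq:stirling}, we see that the left side of~\eqref{eq:chain} is
$\ln(W/|\Ec|)-n\hat F(T)+O(1+\ell)$. Since $\hat F\ge0$,
\[
\ln\frac W{|\Ec|}\ge c\Delta+cI-C\ln(1+I)-C\ge c\Delta-C,\qquad
\Delta=t+\Bigl|\ln\frac{|A|}{\binom nk}\Bigr|+\Bigl|\ln\frac{|B|}{\binom nl}\Bigr| .
\]
For near types, $k/n$ and $l/n$ stay below $1/2-c$. So $\ln\binom nk$ and $\ln\binom nl$ grow by at
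least $c$ with each unit of $k$ and $l$. Hence for $L\ge1$ there are $O(L^4)$ near classes with
$\Delta\le L$. Summing $|\Ec|\le CWe^{-c\Delta}$ proves~\eqref{eq:rough}, and shows that the near
classes with $\Delta>L$ contain $O(e^{-cL})W$ edges. Under the additional hypothesis, $W=O(E_0)$,
and a bound on $\Delta$ bounds $t$, $|k-r|$ and $|l-s|$.
\end{proof}

\section{The densest rectangles of the fixed-distance graph}\label{sec:main}

We can now state the main results. Both assume that $(\alpha,\beta,\eps)$ is admissible and
that~\eqref{eq:setting} holds.

\begin{theorem}\label{thm:asym}
If $M/M_0$ and $N/N_0$ stay in a compact subset of $(0,\infty)$, then
\[
R(M,N)=\bigl(\Psi(M/M_0,\,N/N_0)+o(1)\bigr)\,E_0 .
\]
\end{theorem}

This covers all sequences $M=2^{(H(\alpha)+o(1))n}$, $N=2^{(H(\beta)+o(1))n}$. Indeed, consecutive
parity balls of linear radius differ in size by a bounded factor, so suitable $r,s$ always exist.

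Let $\deg_k$ be the number of neighbours in $\Bc_s$ of a string of weight $k$.
By~\eqref{eq:layers},
\begin{equation}\label{eq:deg}
\deg_r=\Theta(E_0/M_0),\qquad \deg_r/\deg_{r+2}\to(U/u)^2>1 .
\end{equation}
Choose any $\theta\in(\deg_{r+2},\deg_r)$ with $|\deg_k-\theta|\ge\theta/n^2$ for all $k$. This
condition excludes only an $O(1/n)$ fraction of the interval. Put $A^*=\{x:\deg_{|x|}>\theta\}$.
Define $B^*$ in the same way, with $r$ and $s$ exchanged.

\begin{theorem}\label{thm:exact}
For all sufficiently large $n$ the following hold.
\begin{enumerate}
\item $A^*$ is a shell $S_{r_0}\cup S_{r_0+2}\cup\dots\cup S_r$ of size $(1-o(1))M_0$. It equals
$\Bc_r$ if and only if $d\le s+1$. The symmetric statements hold for $B^*$.
\item $R(|A^*|,|B^*|)=e(A^*,B^*)$. The only extremal rectangles are the translates
$(A^*\oplus z)\times(B^*\oplus z)$.
\item $R(M_0,N_0)=e(\Bc_r,\Bc_s)$ if and only if $d\le\min(r,s)+1$.
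\end{enumerate}
\end{theorem}

In proving Theorem~\ref{thm:asym} we may pass to a subsequence and assume that $M/M_0\to a$ and
$N/N_0\to b$.

\subsection*{The lower bound on $R(M,N)$}

Fix $L$ and functions $f,g$ on $\zo^m$ with $\E\varphi_X(f)<a$ and $\E\varphi_Y(g)<b$.
By~\eqref{eq:knap} we can write $f=\sum u_if_i$ and $\varphi_X(f)=\sum U_if_i$ with $0\le f_i\le1$.
For $|i|\le L$, put each $x\in S_{r+2i}$ into $A$ with probability $f_i(x_1,\dots,x_m)$. Build $B$
from $g$ in the same way, making all choices independently.

The first $m$ positions of a uniform edge between $S_{r+2i}$ and $S_{s+2j}$ have a law tending to
$Q^m$. By~\eqref{eq:layers} and Chebyshev's inequality, $|A|\le M$ and $|B|\le N$ with probability
$1-o(1)$. The mean of the bounded variable $e(A,B)/E_0$ tends to
$\sum_{|i|,|j|\le L}u_iv_j\,\E f_i(X)g_j(Y)$. Letting $L\to\infty$ gives
$\liminf R(M,N)/E_0\ge\E fg$. Since $\Psi$ is continuous, $\liminf R(M,N)/E_0\ge\Psi(a,b)$.

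\subsection*{The upper bound on $R(M,N)$}

Call $A\times B$ \emph{$L$-thin} if $A\subseteq\bigcup_{|i|\le L}S_{r+2i}$ and
$B\subseteq\bigcup_{|j|\le L}S_{s+2j}$. We cut an arbitrary rectangle into translates of thin ones,
and then turn each of them into a pair of functions. The first step uses hashing by coordinate
sampling, as in~\cite{IM}.

\begin{lemma}\label{lem:pieces}
Let $|A|/M_0$ and $|B|/N_0$ lie in a fixed compact subset of $(0,\infty)$, and let $0<\eta<1$. There
is $L$ such that, for large $n$, all but $\eta E_0$ edges of $A\times B$ lie in at most $L$
subrectangles $A_j\times B_j$ with these properties: the $A_j$ are disjoint, the $B_j$ are disjoint,
and each $(A_j\oplus z_j)\times(B_j\oplus z_j)$ is $L$-thin for some $z_j$.
\end{lemma}

\begin{proof}
We discard $O(\eta)E_0$ edges four times, which suffices. First discard the edges that
violate~\eqref{eq:typ}, with a suitable constant $L_1\ge1$.

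Let $J\subseteq[n]$ contain each position independently with probability $\eta/L_1$. Colour $x\in A$
by $\xi(x)|_J$ and $y\in B$ by $\zeta(y)|_J$. The ends of a remaining edge get different colours with
probability at most $\eta$. Call $x,x'\in A$ \emph{distant} if $|\xi(x)\oplus\xi(x')|>L_2$. Such a
pair gets one colour with probability at most $\eta_2=(1-\eta/L_1)^{L_2}$. By Markov's inequality we
can fix $J$ so that at most $3\eta\, e(A,B)$ remaining edges are two-coloured and at most
$3\eta_2|A|^2$ ordered distant pairs are monochromatic. Discard the two-coloured edges.

By~\eqref{eq:rough} and~\eqref{eq:holder}, the colours that occupy fewer than $\eta_1|A|$ points of
$A$ carry $O(\eta_1^{\hat\lambda+\hat\mu-1})E_0$ edges in total. Choose $\eta_1$ small,
independently of $L_2$, and discard these edges.

At most $1/\eta_1$ colours remain. In each of them pick $x_0\in A$ that is distant from at most
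$3\eta_2|A|/\eta_1$ points of its colour, and discard the edges at those points.
By~\eqref{eq:rough} the total loss is $O((\eta_2/\eta_1^2)^{\hat\lambda})E_0$. This is at most
$\eta E_0$ if $L_2$ is large.

Put $z=\xi(x_0)$. Every surviving edge of this colour has $\xi(x)$ and $\zeta(y)$ within $L_1+L_2$
of $z$. Hence $|x\oplus z|$ and $|y\oplus z|$ are within $2L_1+L_2$ of $r$ and $s$. Split these
edges into two groups by the parity of $|x|$, and let $A_j,B_j$ be the sets of ends of a group.
Flipping one bit of $z$ if necessary gives $z_j$ with $|x\oplus z_j|\equiv r$ on $A_j$. Then
$|y\oplus z_j|\equiv r+d\equiv s\pmod 2$ on $B_j$.
\end{proof}

Let $A\times B$ be $L$-thin. For $x\in\zo^n$ and $|i|\le L$, let $f_i(x)$ be the probability that a
uniformly chosen nearest point to $x$ in $S_{r+2i}$ belongs to $A$. Put $f_i=0$ for $|i|>L$, and
\begin{equation}\label{eq:fg}
f=\sum_iu_if_i,\qquad \Phi_X=\sum_iU_if_i .
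\end{equation}
By~\eqref{eq:knap}, $\Phi_X\ge\varphi_X(f)\ge f^{1/\lambda}$. Define $g_j$, $g$ and $\Phi_Y$ from
$B$ in the same way. Couplings of this kind underlie the invariance principles of~\cite{FM,BKLM}.
The case we need has a short direct proof.

\begin{lemma}\label{lem:transfer}
For fixed $L$ and $(X,Y)\sim Q^n$, uniformly over $L$-thin rectangles,
\[
\E\Phi_X=\frac{|A|}{M_0}+o(1),\qquad \E\Phi_Y=\frac{|B|}{N_0}+o(1),\qquad
\E f(X)g(Y)=\frac{e(A,B)}{E_0}+o(1).
\]
\end{lemma}

\begin{proof}
Let $k=r+2i$ and $l=s+2j$. Given $(X,Y)$, choose nearest points $X'\in S_k$ and $Y'\in S_l$
uniformly and independently. Each is uniform on its sphere, so~\eqref{eq:layers} gives the first two
formulas. Let $\pi(d')$ be the fraction of the pairs at distance $d'$ in $S_k\times S_l$ that lie in
$A\times B$. By permutation symmetry, $\E f_i(X)g_j(Y)=\E\,\pi(|X'\oplus Y'|)$. Moreover,
$|X'\oplus Y'|=d+o(n)$ in probability. In view of~\eqref{eq:layers}, it is enough to prove
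\begin{equation}\label{eq:lip}
|\pi(d'+2t)-\pi(d')|\le Ct/n\qquad\text{for } d'=d+o(n),\ d'\equiv d\ (\mathrm{mod}\ 2),\
0\le t=o(n).
\end{equation}

Let $m=\lfloor n\min Q_{xy}/4\rfloor$, and take $2m$ disjoint triples of positions. Consider strings
with exactly one $1$ in each triple, encoded by words in $\Z_3^{2m}$. Two words at distance $m$ give
$3m$ positions of kind $00$ and $m$ positions of each other kind. So we can fix the remaining bits
of both strings so that the weights are $k,l$ and the distance is $d'$. Words at distance $m+t$ then
give distance $d'+2t$. After a uniform permutation of all $n$ positions, uniform pairs of words at
these two distances fall into $A\times B$ with probabilities $\pi(d')$ and $\pi(d'+2t)$.

For a fixed permutation, $A\times B$ induces a rectangle of words. The two probabilities then differ
by at most the $L_2$ operator norm of the difference of two convolutions on $\Z_3^{2m}$. Let
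$J\subseteq J'$ be uniform nested subsets of $[2m]$ of sizes $m$ and $m+t$. On a character with
support $S$, the eigenvalues are $\E(-1/2)^{|S\cap J|}$ and $\E(-1/2)^{|S\cap J'|}$. Given $J$, the
set $J'\setminus J$ meets $S$ with probability at most $|S|t/m$. So the eigenvalues differ by at most
\[
\frac{2|S|t}{m}\,\E\,2^{-|S\cap J|}\le\frac{2|S|t}{m}\Bigl(\frac34\Bigr)^{|S|}\le\frac{Ct}{n}.
\]
Here we used that the mean of a convex function of a hypergeometric variable is at most its mean
for the corresponding binomial variable~\cite[Theorem~4]{H}. This proves~\eqref{eq:lip}.
\end{proof}

Now let $|A|=\lfloor M\rfloor$ and $|B|=\lfloor N\rfloor$. Apply Lemma~\ref{lem:pieces}, and put
$a_j=|A_j|/M_0$ and $b_j=|B_j|/N_0$. Lemma~\ref{lem:transfer}, the definition of $\Psi$ and its
continuity give
\begin{equation}\label{eq:piece}
e(A_j,B_j)/E_0\le\Psi(a_j,b_j)+o(1).
\end{equation}
By superadditivity and monotonicity, $e(A,B)/E_0\le\Psi(a,b)+\eta+o(1)$. As $\eta$ is arbitrary,
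Theorem~\ref{thm:asym} is proved.

\subsection*{The extremal rectangles}

We first show that a nearly extremal rectangle is close to a product of parity balls.

\begin{lemma}\label{lem:stab}
If $|A|\sim M_0$, $|B|\sim N_0$ and $e(A,B)\ge(1-o(1))E_0$, then there are strings $z$ with
$|A\,\triangle\,(\Bc_r\oplus z)|=o(M_0)$ and $|B\,\triangle\,(\Bc_s\oplus z)|=o(N_0)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:pieces}. By~\eqref{eq:piece}, $\sum a_j^\lambda b_j^\mu\ge1-\eta-o(1)$.
By~\eqref{eq:holder}, one piece has $a_j\ge1-O(\eta)$, and the others carry $O(\eta^\lambda)E_0$
edges. Let $\eta\to0$ and $L\to\infty$ so slowly that the errors in Lemma~\ref{lem:transfer} still
tend to zero, and that
\begin{equation}\label{eq:slow}
L\,(UV)^{2L}\bigl(|r/n-\alpha|+|s/n-\beta|+Ln^{-1/2}\bigr)\to0 .
\end{equation}
Keeping only the large piece and translating it, we may assume that $A\times B$ is $L$-thin.

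The functions in~\eqref{eq:fg} satisfy $\E fg\ge1-o(1)$ and $\E f^{1/\lambda}\le\E\Phi_X\le1+o(1)$,
and similarly for $g$. By Lemma~\ref{lem:prod} all these expectations tend to $1$, and there is $z$
such that, with $\omega=\omega_z$,
\[
\E|f^{1/\lambda}-U^\omega|\to0,\qquad \E|\Phi_X-U^\omega|\to0 .
\]
The same $z$ serves for $g$, so it suffices to treat $A$. Under the law $U^\omega Q_X^n$, the three
ratios $f/u^\omega$, $\varphi_X(f)/U^\omega$ and $\Phi_X/U^\omega$ tend to $1$ in probability. Since
$\varphi_X(u)>U$, it follows that $\omega$ is even for large $n$. Under the same law, $\omega$ is a
sum of $|z|$ independent signs of mean $1-2\alpha>0$. As $f\le u^{2L}$, Chebyshev's inequality gives
$|z|=O(L)$.

Fix $\gamma$ with $U_0/u_0<\gamma<U_1/u_1$. For $0\le t_i\le1$ we have
\begin{align*}
\sum_iU_it_i-1-\gamma\Bigl(\sum_iu_it_i-1\Bigr)
&=\sum_{i\le0}(\gamma u_i-U_i)(1-t_i)+\sum_{i>0}(U_i-\gamma u_i)t_i\\
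&\ge c\Bigl(1-\sum_{i\le0}U_it_i\Bigr).
\end{align*}
Take $t_i=f_{i+\omega(x)/2}(x)$. The left side tends to $0$ in probability under $U^\omega Q_X^n$.
Returning to $X\sim Q_X^n$, we obtain
\[
\sum_{|i|\le L}U_i\,\E\bigl[f_i(X)\,\mathbf 1\{2i\le\omega(X)\}\bigr]\ge1-o(1).
\]
Let $X'$ be the random nearest point in $S_{r+2i}$. If $X'$ agrees with $X$ on the support of $z$
and $2i\le\omega(X)$, then $|X'\oplus z|=r+2i-\omega(X)$, so $X'\in\Bc_r\oplus z$. Disagreement has
probability at most $|z|\,\E|X\oplus X'|/n=o(U^{-2L})$, by~\eqref{eq:slow}. Hence
$\sum_iU_i\Pr[X'\in A\cap(\Bc_r\oplus z)]\ge1-o(1)$. By the first formula of
Lemma~\ref{lem:transfer}, this says that $|A\cap(\Bc_r\oplus z)|\ge(1-o(1))M_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{The shape of $A^*$.} If $k\not\equiv r\pmod2$, then $\deg_k=0$. Otherwise take $x\in S_k$ with
$x_1=x_2=0$. Flipping the first two bits maps the neighbours of $x$ onto the neighbours of a string
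of weight $k+2$. It changes the membership of a neighbour $y$ in $\Bc_s$ exactly when $y_1=y_2$ and
the other bits of $y$ have weight $s$. Therefore
\[
\deg_k-\deg_{k+2}=\binom kj\binom{n-2-k}{s-j}-\binom k{j+1}\binom{n-2-k}{s-j-1},\qquad
j=\frac{k+s-d}2 .
\]
By unimodality of the hypergeometric law, this difference is nonnegative if $(j+1)n\ge(k+1)(s+1)$,
and nonpositive otherwise. The condition is equivalent to
\[
k\ge k^*:=\frac{n(d-s-1)}{n-2s-2}-1 .
\]
Admissibility gives $k^*/n\to(\eps-\beta)/(1-2\beta)<\min(\alpha,\eps)$. So $A^*$ is a shell with
outer radius $r$, and it contains every string of $\Bc_r$ of weight at least $k^*$. There are at most
$e^{-cn}M_0$ strings of weight below $k^*$. If $d\le s+1$, then $k^*<0$ and $A^*=\Bc_r$. If
$d\ge s+2$, then strings of weight at most $1$ have no neighbour in $\Bc_s$, so $A^*\ne\Bc_r$. This
proves item~1.

\emph{Degrees into $B^*$.} We claim that every string $x$ satisfies
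\begin{equation}\label{eq:self}
(1-e^{-cn})\deg_{|x|}\le e(\{x\},B^*)\le\deg_{|x|}.
\end{equation}
By the previous paragraph, there is a constant $\sigma>0$ such that all weights in
$\Bc_s\setminus B^*$ are below $\min(s,d)-2\sigma n$. Suppose $x\in S_k$ has a neighbour of weight
$l\le\min(s,d)-\sigma n$, and let $n_{00},n_{01},n_{10},n_{11}$ count the positions of each kind in
this pair. Then
\[
\frac{e(\{x\},S_{l+2})}{e(\{x\},S_l)}=\frac{n_{00}n_{10}}{(n_{01}+1)(n_{11}+1)},\qquad
n_{00}n_{10}-n_{01}n_{11}=\frac{n(d-l)+k(n-2d)}2\ge\frac{\sigma n^2}2 .
\]
So the ratio is at least $1+c$. Iterating it $\lfloor\sigma n/2\rfloor$ times
proves~\eqref{eq:self}.

\emph{Optimality.} Let $A\times B$ be extremal with $|A|=|A^*|$ and $|B|=|B^*|$.
By~\eqref{eq:layers}, $e(A^*,B^*)\sim E_0$. By Lemma~\ref{lem:stab}, after a translation,
\[
\nu:=|A\triangle A^*|/M_0+|B\triangle B^*|/N_0\to0 .
\]
Expand $e(A,B)-e(A^*,B^*)\ge0$ in the functions $\mathbf 1_A-\mathbf 1_{A^*}$ and
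$\mathbf 1_B-\mathbf 1_{B^*}$. By~\eqref{eq:rough}, the bilinear term is at most
\[
e(A\triangle A^*,B\triangle B^*)\le C\nu^{\hat\lambda+\hat\mu}E_0\le C\nu^{1+c}E_0 .
\]
Since $|A|=|A^*|$, the term linear in $A$ equals
\[
\sum_x(\mathbf 1_A-\mathbf 1_{A^*})(x)\,\bigl(e(\{x\},B^*)-\theta'\bigr)
\]
for every constant $\theta'$. We use two values of $\theta'$, together with~\eqref{eq:deg}
and~\eqref{eq:self}.
\begin{itemize}
\item For $\theta'=\theta$, every $x\in A\triangle A^*$ contributes at most $-cn^{-2}E_0/M_0$.
\item For $\theta'=(\deg_r+\deg_{r+2})/2$, every $x\in A\triangle A^*$ of weight at least $k^*$
contributes at most $-cE_0/M_0$. There are at most $e^{-cn}M_0$ other strings, and each contributes
at most $|\theta-\theta'|\le CE_0/M_0$.
\end{itemize}
The term linear in $B$ is bounded in the same way. We conclude that
\[
\nu\le Cn^2\nu^{1+c}\qquad\text{and}\qquad \nu\le C\nu^{1+c}+Ce^{-cn}.
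\]
As $\nu\to0$, the second inequality makes $\nu$ exponentially small. The first then forces $\nu=0$.

An extremal rectangle with a smaller side would extend to a translate of $A^*\times B^*$ without
gaining an edge. This is impossible, since by~\eqref{eq:self} that rectangle has no isolated
vertices. Item~2 follows, and with it the ``if'' part of item~3. Conversely, suppose $d\ge s+2$, the
case $d\ge r+2$ being symmetric. Exchanging a string of weight at most $1$ in $\Bc_r$ for a string in
$S_{r+2}$ increases the number of edges.
\end{proof}

\section{Consequences for the profile}\label{sec:profile}

We first write Theorem~\ref{thm:asym} in the setting of~\cite{R}.

\begin{corollary}
Let $0<\eps<1/2$ and $(1-\sqrt{1-2\eps})/2<\alpha=\beta<1/2$. Let $d=\eps n$ be an integer, and let
$M=2^{H(\alpha)n}$. Take the largest $r\le n/2$ with $|\Bc_r|\le M$, and take $s\in\{r,r+1\}$ with
$r+s+d$ even. Then
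\[
R(M,M)\sim\psi\Bigl(\frac M{M_0},\frac M{N_0}\Bigr)\,
\frac{(2\pi\alpha(1-\alpha))^{\lambda}\,(1-U^{-2})^{2\lambda}}
{(2\pi)^{3/2}\,(1-u^{-2})^2\sqrt{Q_{00}Q_{01}Q_{10}Q_{11}}}\;n^{\lambda-3/2}\,2^{nH(Q)} .
\]
\end{corollary}

\begin{proof}
The triple is admissible, $u=v$, $\lambda=\mu$, and $r,s=\alpha n+O(\ln n)$. By~\eqref{eq:layers}
and Stirling's formula,
\[
M_0\sim\frac{M\,U^{r-\alpha n}}{(1-U^{-2})\sqrt{2\pi n\alpha(1-\alpha)}},\qquad
E_0\sim\frac{2^{nH(Q)}\,u^{r+s-2\alpha n}}
{(1-u^{-2})^2(2\pi n)^{3/2}\sqrt{Q_{00}Q_{01}Q_{10}Q_{11}}} .
\]
The formula for $N_0$ has $s$ in place of $r$. Substitute into Theorem~\ref{thm:asym} and use
$U^\lambda=u$.
\end{proof}

The exponent $H(Q)$ is the sphere exponent of~\cite{R}. It meets the trivial exponent $2H(\alpha)$
at $2\alpha(1-\alpha)=\eps$. This explains our endpoint, which differs slightly from the value
$1-\sqrt{1-\eps}$ that separates the two cases in~\cite{R}.

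\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:asym}, put $\Gamma_0=|G|/(\Psi(M/M_0,N/N_0)E_0)$.
\begin{itemize}
\item If $1\le\Gamma=o(\Gamma_0)$, then the best protocol with $\Gamma$ common messages succeeds on
a uniformly random edge with probability $(1+o(1))\Gamma/\Gamma_0$.
\item The least $\Gamma$ that suffices for all edges lies between $(1-o(1))\Gamma_0$ and
$(1+o(1))\Gamma_0\ln|G|$.
\end{itemize}
\end{corollary}

\begin{proof}
We use the covering argument of~\cite[Section~2]{R}. Put $\rho=R(M,N)/|G|\sim1/\Gamma_0$. Any
$\Gamma$ rectangles cover at most a fraction $\Gamma\rho$ of the edges. Since $G$ is
edge-transitive, $\Gamma$ independent random automorphic images of an extremal rectangle miss a
given edge with probability $(1-\rho)^\Gamma\le e^{-\Gamma\rho}$. Averaging over the edges gives the
first claim, and the union bound gives the second.
\end{proof}

The factor $\ln|G|$ in the second claim already appears in~\cite{R}, and we do not remove it.

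\appendix

\section{Properties of $F$ and $\Psi$}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
\emph{The minimizers of $F$.} As in~\cite{Y1}, we study the first-order conditions. Suppose $P$ has
an empty cell. Choose one that shares a row or a column with a nonempty cell, and move a small mass
$t$ there. By~\eqref{eq:F}, $F$ changes by $\gamma t\ln t+O(t)<0$, where
$\gamma\in\{1,1-\lambda,1-\mu\}$. So every minimizer has full support.

At a critical point, $P_{xy}\propto P_X(x)^\lambda P_Y(y)^\mu w^{x\oplus y}$. Writing
$P_{xy}\propto e^{-\sigma x-\theta y}w^{x\oplus y}$, this becomes
\[
\sigma=\frac{\lambda}{1-\lambda}\chi(\theta),\qquad \theta=\frac{\mu}{1-\mu}\chi(\sigma),\qquad
\text{where }\chi(t)=\ln\frac{e^t+w}{1+we^t}.
\]
The function $\chi$ is odd, and $\chi'(t)=(1-w^2)/(1+w^2+2w\cosh t)$. Thus $\sigma$ is a fixed point
of
\[
\Omega(\sigma)=\tfrac\lambda{1-\lambda}\,\chi\bigl(\tfrac\mu{1-\mu}\chi(\sigma)\bigr),
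\]
which is odd, increasing, and strictly concave on $[0,\infty)$. The critical point $Q$ gives the
fixed point $\ln u>0$. So the fixed points are exactly $0$ and $\pm\ln u$, and
$\Omega'(0)>1>\Omega'(\ln u)$.

Let $\rho$ be the correlation of the two bits at a critical point $P$. The two regression slopes
are $\chi'(\sigma)$ and $\chi'(\theta)$, so $\rho^2=\chi'(\sigma)\chi'(\theta)$. Along $P(1+tg)$ with
$\E_Pg=0$, the second derivative of $F$ is
\[
\|g\|^2-\lambda\langle g,e_X\rangle^2-\mu\langle g,e_Y\rangle^2,
\]
where $e_X,e_Y\in L_2(P)$ are the standardized bits. This form is positive definite if
$\lambda\mu\rho^2/((1-\lambda)(1-\mu))=\Omega'(\sigma)$ is less than $1$. It takes a negative value
if $\Omega'(\sigma)>1$. Hence $\sigma=0$ is not a minimizer. By~\eqref{eq:F}, $F$ is invariant under
flipping both bits. So $F\ge0$, its only zeros are $Q$ and the flipped law $\bar Q$, and its Hessian
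at $Q$ is positive definite.

\emph{Perturbation.} For a law $\pi$ on $\zo$ let $b(\pi)=\min\{D(\pi\|p):p(1)\le1/2\}$. This
function is continuous, and it is positive exactly when $\pi(1)>1/2$. Put
\[
\Xi(P,t)=F'(P)+\tfrac{\lambda'}2b(P_X)+\tfrac{\mu'}2b(P_Y)+t\,(1-2P(x\ne y))\ln(1/w').
\]
The left side in the lemma is at least $\Xi+\frac{\lambda'}2D(P_X\|p)+\frac{\mu'}2D(P_Y\|q)$. So it
suffices to prove $\Xi\ge c\,(D(P\|Q')+t)$.

Consider first the unperturbed parameters. By~\eqref{eq:F},
\[
F(P)+(1-2P(x\ne y))\ln(1/w)=F(P^\dagger),
\]
where $P^\dagger$ is $P$ with the second bit flipped. Hence $\Xi\ge0$. If $P=\bar Q$ or
$P^\dagger\in\{Q,\bar Q\}$, then one marginal of $P$ has mean above $1/2$. So $\Xi$ vanishes only at
$(Q,0)$.

Choose a small convex neighbourhood $\mathcal N$ of $Q$ on which the Hessian of $F'$ is uniformly
positive definite for all small $\delta$. Take $\delta$ so small that $Q'\in\mathcal N$. Since $F'$
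and its gradient vanish at $Q'$, we have
\[
\Xi(P,0)\ge F'(P)\ge c\|P-Q'\|^2\ge cD(P\|Q')\qquad\text{for }P\in\mathcal N .
\]
For all other $(P,t)$, compactness and continuity give $\Xi\ge c$ when $\delta$ is small, while
$D(P\|Q')+t$ is bounded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:psi}]
1. Constant functions give the lower bound. The upper bound follows from Lemma~\ref{lem:prod},
because $\varphi_X(t)\ge t^{1/\lambda}$ and $\varphi_Y(t)\ge t^{1/\mu}$.

2. Monotonicity is clear, and the scaling rules come from those of $\varphi_X$ and $\varphi_Y$. For
$0\le t\le1$, replacing $f,g$ by $tf,tg$ and using convexity gives $\Psi(ta,tb)\ge t^2\Psi(a,b)$.
With monotonicity this gives continuity for $a,b>0$. On the axes, continuity follows from item~1.

3. Let $(f,g)$ and $(f',g')$ be feasible for $(a,b)$ and $(a',b')$. We may assume they have the same
$m$. Add $2t$ new coordinates $x'$, and put
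\[
f''(x,x')=f(x)\,\mathbf 1\{|x'|<t\}+f'(x)\,u^{2|x'|-2t}\,\mathbf 1\{|x'|>t\}.
\]
Define $g''$ in the same way with $v$. Multiplying $Q_X^{2t}$ by $U^{2|x'|-2t}$ flips all bits, and
so does multiplying $Q^{2t}$ by $u^{2|x'|-2t}v^{2|y'|-2t}$. Hence $(f'',g'')$ is feasible for
$(a+a',b+b')$, and
\[
\E f''g''\ge(\E fg+\E f'g')\,Q^{2t}(|x'|<t,\ |y'|<t).
\]
The last factor tends to $1$ as $t\to\infty$.

4. Equality at $(1,1)$ is attained by $f=g=1$. At $(U,V)$ it is attained by $m=1$, $f=u^{2x}$ and
$g=v^{2y}$. Scaling gives all points $(U^i,V^j)$ with $i\equiv j\pmod2$.

Conversely, let feasible pairs satisfy $\E fg\to a^\lambda b^\mu$. By Lemma~\ref{lem:prod},
$\E f^{1/\lambda}\to a$, so $\E(\varphi_X(f)-f^{1/\lambda})\to0$. The same lemma gives strings $z$
with $\E|f^{1/\lambda}-aU^{\omega_z}|\to0$. Thus, under $U^{\omega_z}Q_X^m$, both
$f/(a^\lambda u^{\omega_z})$ and $\varphi_X(f)/f^{1/\lambda}$ tend to $1$ in probability. Pass to a
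subsequence on which $|z|$ has a fixed parity $i$. The function $\varphi_X(t)/t^{1/\lambda}$ is
continuous, is invariant under $t\mapsto u^2t$, and equals $1$ only on $u^{2\Z}$. Therefore
$a\in U^{i+2\Z}$. The same $z$ gives $b\in V^{i+2\Z}$.

Finally, let $a\notin U^{2\Z}$ and $b\notin V^{2\Z}$. Then $\varphi_X$ and $\varphi_Y$ are affine
near $\varphi_X^{-1}(a)$ and $\varphi_Y^{-1}(b)$. For small $t$, the one-bit functions
$\varphi_X^{-1}(a)+t(x-\alpha)$ and $\varphi_Y^{-1}(b)+t(y-\beta)$ are feasible. They improve on the
constants by $t^2(Q_{11}-\alpha\beta)>0$.
\end{proof}

\end{document}
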